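\documentclass[10pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\Cong}{\mathrm{Cong}}
\newcommand{\Load}{\mathrm{Load}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Bandwidth-aware VM allocation for vertex-transitive requests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cloud provider that sells bandwidth guarantees has to map a request graph on $k$ virtual machines (VMs) to distinct servers of a tree network on $n$ nodes, keeping link congestion low. Dutta, Kapralov, Post and Shinde solved this problem in polynomial time for uniform cliques. They also proved it $\NP$-hard to approximate within $n^{1-\epsilon}$ already for unweighted trees. We ask whether such hardness persists when all VMs play the same role, that is, when the weighted request graph is vertex-transitive.

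For all such requests and all tree networks we give a deterministic $O(\log^2 k)$-approximation that never overloads a server. It runs in polynomial time when the $k$ servers are prescribed, as they are in those hard instances. When the servers must also be chosen, it takes time $k^{O(\log k)}n$ after polynomial preprocessing, and polynomial time if the request is also connected and edge-transitive. Any factor below $2$ remains $\NP$-hard. The main step replaces the request by a tree that has only $O(\log k)$ different subtrees. This tree is computed without knowing any automorphism of the request.
\end{abstract}

\section{Introduction}\label{sec:intro}

A tenant of a cloud service needs its virtual machines to communicate at predictable rates. It can state this need as a request graph, with a vertex for each VM and a bandwidth on each edge. The provider then assigns the VMs to servers, which are the leaves of a capacitated tree. The aim is to minimize congestion, the largest ratio of traffic to capacity on any link.

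Dutta, Kapralov, Post and Shinde \cite{DKPS} found two very different behaviors in this problem. Uniform cliques can be embedded optimally in time $O(k^2n)$. Weighted paths and unweighted trees are $\NP$-hard to approximate within any useful factor, and the algorithm for general requests takes time $O(3^kn)$. They remark that the hardness does not apply to requests that are simple and uniform enough.

What kind of uniformity is needed? Cliques are easy because the traffic leaving a set of VMs depends only on the size of the set. Few requests have this property. Many have a weaker one: every VM runs the same program and sees the same communication pattern. Rings, tori, hypercubes and wrapped butterflies are examples. So are their products with a different bandwidth in each direction, and any number of identical replicas of these. This suggests the following question.
\begin{quote}
\emph{Can congestion be approximated well, with one VM per server, for every vertex-transitive request?}
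\end{quote}

Symmetry does not let us describe a set by its size, even approximately. Take $m-1$ disjoint unit cliques on $m$ VMs each, and $m$ racks of $m-1$ servers each. There is a set of $m-1$ VMs with outgoing traffic only $m-1$. In every embedding, however, some rack holds at most half of each clique, and its uplink carries at least $m(m-1)/2$. So the bound obtained from sizes alone is off by $\Omega(\sqrt k)$. An algorithm has to discover the groups of VMs that resist being split, at every scale, and then pack them with no spare room.

\subsection{Our Contributions}

First, we show that approximation is unavoidable. Even for a union of equal rings, it is $\NP$-hard to come within any factor less than $2$ (Theorem~\ref{thm:hard}).

Second, and mainly, we answer the question with an $O(\log^2k)$-approximation for all vertex-transitive requests (Theorem~\ref{thm:main}). The ratio does not depend on the bandwidths, the degree of the request, or the size and height of the network. If the set of servers to be used is given, the running time is polynomial. This covers the case of exactly as many servers as VMs, in which both hardness results of \cite{DKPS} are proved. If the algorithm must also select the servers, its running time is quasi-polynomial in $k$ and linear in $n$. We do not know how to make it polynomial in that case.

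Third, we treat two further request models (Theorem~\ref{thm:other}). For vertex-transitive requests that are connected and edge-transitive, or primitive, server selection takes only $O(k^2n)$ time after preprocessing, as it does for cliques. For $\ell$ vertex-transitive tiers with a uniform bandwidth between each pair of tiers, the same ratio is achieved in time $k^{O(\ell\log k)}n$. Tiered workloads were suggested as future work in \cite{DKPS}.

The proofs rest on one structural fact. In a vertex-transitive graph, the groups that resist splitting can be taken to be blocks of imprimitivity, so all groups on one level have exactly the same size. Between two consecutive levels, the graph can be cut cheaply into pieces whose sizes are exact powers of two. We obtain a hierarchy with only $O(\log k)$ kinds of pieces, and it is enough to count the pieces of each kind below each link.

\subsection{Outline of the paper}

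Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes notation. The hardness result is in Section~\ref{sec:hard} and the algorithms are in Section~\ref{sec:algo}. Section~\ref{sec:concl} lists open problems. Our results are theoretical, and we have not optimized constants.

\section{Related Work}\label{sec:related}

The closest work is \cite{DKPS}, whose model and style of dynamic program we use. Figiel et al.\ \cite{FKN} give an exact algorithm for a minimum cost version on trees, again with a factor $3^k$. Polynomial time algorithms are known for virtual clusters \cite{BCKR,RFS}, where traffic again depends only on set sizes. Particular symmetric graphs have been embedded into particular trees, such as hypercubes into complete binary trees \cite{MRQ}. The hypercube is helped by having nested optimal solutions to its isoperimetric problem \cite{Har}. We know of no earlier polylogarithmic guarantee for all vertex-transitive requests that respects server capacities.

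Polylogarithmic guarantees for related problems allow those capacities to be exceeded. Bansal, Lee, Nagarajan and Zafer \cite{BLNZ} map trees of bounded depth and uniform cliques into general networks, and count server overload as part of the congestion. Min-max partitioning \cite{BFK} corresponds to a single layer of identical racks, and there the parts may be about twice too large. With exact part sizes, balanced partitioning has no finite approximation ratio unless $\mathcal P=\NP$ \cite{AR}, and it is polynomially hard even on solid grids \cite{Fel}.

We borrow several ideas. The use of uncrossing to turn small cuts of a transitive graph into blocks goes back to Mader \cite{Mad} and Watkins \cite{Wat}. Lemma~\ref{lem:atom} is a version of the argument for Hamidoune's atoms with a size threshold \cite{Ham}. DeVos and Mohar \cite{DM} and Mimura \cite{Mim} prove further structure theorems of this kind. Our linear program is a spreading metric relaxation \cite{ENRS}, and we round it with a telescoping bound on ball sizes as in \cite{FRT}. Splitting a set and its outgoing edges in the same proportion is an idea from VLSI layout \cite{BL}. Finally, R\"acke \cite{Rac} showed how to replace any graph by a tree for the purposes of congestion. That alone does not help here, since tree requests are hard. We need a tree with few different subtrees.

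\section{Preliminaries}\label{sec:prelim}

The network $N$ is a tree on $n$ nodes, rooted at the gateway, with link capacities $c_e>0$. Its leaves are the servers. We write $N_e$ for the set of nodes below link $e$, and $x(N_e)$ for the sum of a function $x$ over $N_e$. As in \cite{DKPS}, we add links of infinite capacity so that every node has at most two children. This at most doubles $n$.

The request $G$ has a set $V$ of $k\ge2$ VMs, symmetric rational bandwidths $w_{uv}\ge0$ with $w_{uu}=0$, and an uplink bandwidth from each VM to the gateway. It is \emph{vertex-transitive} if its weight-preserving automorphisms act transitively on $V$ and all uplink bandwidths have the same value $f\ge0$. This is a promise; no automorphisms are part of the input.

For any matrix $M$ let $M(S,S')=\sum_{u\in S,v\in S'}M_{uv}$, and let $\delta(S)=w(S,\overline S)$. An \emph{embedding} is an injection $\pi$ from $V$ to the leaves. Its chatter load and its congestion are
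\[
\Load(\pi,e)=\delta(\pi^{-1}(N_e)),\qquad
\Cong(\pi)=\max_e\frac{\Load(\pi,e)+f\,|\pi^{-1}(N_e)|}{c_e}.
\]
Every cut function satisfies
\begin{align}
\delta(X)+\delta(Y)&\ge\delta(X\setminus Y)+\delta(Y\setminus X),\label{eq:posi}\\
\delta(X)+\delta(Y)&\ge\delta(X\cap Y)+\delta(X\cup Y).\label{eq:sub}
\end{align}

An object is \emph{invariant} if every automorphism preserves it. A \emph{block} is a nonempty vertex set $A$ such that each image of $A$ under an automorphism equals $A$ or is disjoint from it. In a vertex-transitive graph the images of a block partition the vertices. An automorphism that takes one vertex of $A$ to another preserves $A$. Hence, for an invariant matrix $M$,
\begin{equation}\label{eq:even}
M(u,\overline A)=M(A,\overline A)/|A|\qquad\text{for all }u\in A.
\end{equation}

A \emph{median} of a nonempty multiset of nodes of $N$ is a node $u$ such that each component of $N-u$ contains at most half of the multiset. A median always exists. Logarithms are to base $2$. Running times count arithmetic operations on numbers of polynomial length.

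\section{Hardness results}\label{sec:hard}

An instance of 3-partition consists of integers $s_1,\dots,s_{3m}$, strictly between $B/4$ and $B/2$, with sum $mB$. Deciding whether they can be grouped into $m$ triples of sum $B$ is strongly $\NP$-complete \cite{GJ}. The reductions in \cite{DKPS} encode the integers in the request. To keep the request symmetric we encode them in the network.

\begin{theorem}\label{thm:hard}
It is $\NP$-hard to approximate the minimum congestion within any factor less than $2$, even for unweighted vertex-transitive requests and networks with exactly $k$ leaves.
\end{theorem}

\begin{proof}
The request consists of $m$ disjoint rings of length $B$, with $f=0$. The gateway has $3m$ children, called racks, and rack $i$ has $s_i$ leaves. All capacities are $2$. Each leaf link carries load $2$. No rack can hold a whole ring, so the uplink of a rack carries twice the number of maximal arcs that the rack holds. Thus the congestion is $1$ if every rack holds a single arc, and at least $2$ otherwise. The rings can be cut into arcs of lengths $s_1,\dots,s_{3m}$ exactly when a 3-partition exists.
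\end{proof}

\section{Algorithm}\label{sec:algo}

\begin{theorem}\label{thm:main}
Let $G$ be a vertex-transitive request on $k$ VMs. After deterministic polynomial time preprocessing of $G$, the following can be done deterministically for any tree network on $n$ nodes with at least $k$ leaves.
\begin{enumerate}
\item[(i)] In time $k^{O(\log k)}n$, find an embedding whose congestion is $O(\log^2k)$ times the minimum.
\item[(ii)] Given a set $Y$ of $k$ leaves, in time $O(k^2n\log k)$, find an embedding onto $Y$ whose congestion is $O(\log^2k)$ times the minimum over embeddings onto $Y$.
\end{enumerate}
\end{theorem}

Sections~\ref{sec:shatter}--\ref{sec:template} describe the preprocessing. There, $H$ is a weighted vertex-transitive graph on a set $U$ of $b$ vertices, with $2\le b\le k$ and weighted degree $\Delta$. The symbols $w$ and $\delta$ refer to $H$.

\subsection{Cutting into small pieces}\label{sec:shatter}

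The following linear program estimates the cost per vertex of cutting $H$ into pieces of size about $t$, for an integer $t\ge1$. Sums run over all ordered pairs, including $u=v$, and $a_+=\max(a,0)$.
\[
\phi(t)=\min\Big\{\frac1b\sum_{u,v}w_{uv}\,d(u,v)\;:\;d\text{ a pseudometric on }U,\ \ \frac1b\sum_{u,v}(1-d(u,v))_+\le t\Big\}.
\]
The function $\phi$ is nonincreasing, $\phi(1)=\Delta$, and $\phi(t)=0$ for $t\ge b$.

\begin{lemma}\label{lem:lp}
In polynomial time we can compute $\phi(t)$ and an invariant optimal $d$. If $\phi(t)>0$, we can also compute an invariant symmetric stochastic matrix $K$, with entries at most $1/t$, such that
\begin{equation}\label{eq:sse}
\delta(S)\ \ge\ \phi(t)\,K(S,\overline S)\ \ge\ \phi(t)\,|S|\,(1-|S|/t)\qquad\text{for all }S\subseteq U.
\end{equation}
\end{lemma}

\begin{proof}
Write the constraint with variables $\zeta_{uv}\ge0$ as $\zeta_{uv}+d(u,v)\ge1$ and $\sum\zeta_{uv}\le bt$. By duality, $b\phi(t)$ is the maximum of $\sum M_{uv}-\lambda bt$ subject to $0\le M_{uv}\le\lambda$ and
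\begin{equation}\label{eq:dual}
\sum_{u,v}M_{uv}\,d'(u,v)\le\sum_{u,v}w_{uv}\,d'(u,v)\qquad\text{for every pseudometric }d'.
\end{equation}
Pseudometrics are defined by polynomially many linear constraints. So the optimal $d$ form a projection of a polyhedron of polynomial size, and by Farkas' lemma so do the optimal $M$. In each set take the point of least Euclidean norm. It can be found exactly, because rational convex quadratic programs are solvable in polynomial time \cite{KTK}. It is unique, and the set is invariant, so the point is invariant. For the same reason $M$ is symmetric.

By transitivity every row of $M$ sums to $F=\phi(t)+\lambda t$. Put $K=M/F$. Its entries are at most $\lambda/F\le1/t$, which gives the second inequality of \eqref{eq:sse}. The first follows from \eqref{eq:dual} for the cut metric of $S$, since $F\ge\phi(t)$.
\end{proof}

We keep only the scales at which $\phi$ drops. Let $t_0=1$. While $\phi(t_p)>0$, let $t_{p+1}$ be the least power of two with $\phi(t_{p+1})<\phi(t_p)/4$. This ends at an index $q$ with $\phi(t_q)=0$. Define
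\[
s_0=1,\quad\psi_0=\Delta,\qquad\text{and}\qquad s_p=2t_p,\quad\psi_p=12\,\phi(t_p)\log(t_p/t_{p-1})\quad(1\le p\le q).
\]
Note that $\psi_q=0$.

\begin{lemma}\label{lem:shatter}
Given $P\subseteq U$ and $0\le p\le q$, we can in polynomial time partition $P$ into sets of size at most $s_p$ so that the edges between different sets weigh at most $\psi_p|P|$.
\end{lemma}

We call this \emph{shattering $P$ at scale $p$}.

\begin{proof}
For $p=0$ use singletons. Otherwise let $d$ be the invariant optimum for $t_p$, and let $B_\rho(x)$ be the closed ball of radius $\rho$ around $x$. Its size $n_\rho$ and its boundary $\delta_\rho$ do not depend on $x$. By invariance, every $u$ satisfies $\sum_vw_{uv}d(u,v)=\phi(t_p)$ and $\sum_v(1-d(u,v))_+\le t_p$. The latter gives $n_{1/2}\le2t_p$. The pseudometric $4d$ is feasible for $t=n_{1/4}$. Thus $\phi(n_{1/4})\le4\phi(t_p)<\phi(t_{p-1})$, and so $n_{1/4}>t_{p-1}$.

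Let $u$ be the $j$th closest vertex to $x$. The radii $\rho\in[1/4,1/2]$ for which $B_\rho(x)$ contains $u$ but not $v$ have measure at most $d(u,v)$. All of them have $n_\rho\ge\max(j,n_{1/4})$. Therefore
\[
\int_{1/4}^{1/2}\frac{\delta_\rho}{n_\rho}\,d\rho\le\sum_{j=1}^{n_{1/2}}\frac{\phi(t_p)}{\max(j,n_{1/4})}\le\phi(t_p)\Big(1+\ln\frac{2t_p}{t_{p-1}}\Big)\le\frac{\psi_p}4 .
\]
Fix $\rho\le1/2$ with $\delta_\rho\le\psi_pn_\rho$. Each vertex $u$ lies in $n_\rho$ of the balls $B_\rho(x)$. The sum of $w(u,\overline{B_\rho(x)})$ over these $x$ does not depend on $u$, so it equals $\delta_\rho$. Summing over $u\in P$ shows that, if $P$ is nonempty, some nonempty $X=P\cap B_\rho(x)$ has $w(X,P\setminus X)\le\psi_p|X|$. Remove $X$ from $P$ and repeat.
\end{proof}

\subsection{Finding the modules}\label{sec:modules}

Shattering into pieces of size $t$ costs roughly $t\phi(t)$ per piece. An optimal embedding may pay much less than this by cutting around a large, nearly isolated set. We now find such sets exactly.

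Let $A$ be a block that can be split into two sets of size at least $\sigma>0$. Among the sides $X$ of such splits, minimize $w(X,A\setminus X)$, and subject to that minimize $|X|$. We call the result a \emph{$\sigma$-atom} of $A$. Clearly $|X|\le|A|/2$.

\begin{lemma}\label{lem:atom}
A $\sigma$-atom $X$ with $|X|\ge2\sigma$ is a block.
\end{lemma}

\begin{proof}
Suppose an automorphism maps $X$ to a set $Y\ne X$ that meets $X$. It preserves $A$, so $Y$ is also a $\sigma$-atom. We use the cut function of $H[A]$. If $|X\setminus Y|=|Y\setminus X|\ge\sigma$, then both differences are admissible sides smaller than $X$. Their cuts are strictly larger than that of $X$, contradicting \eqref{eq:posi}. Otherwise $|X\cap Y|>\sigma$ and $|A\setminus(X\cup Y)|=|A|-2|X|+|X\cap Y|>\sigma$. Then $X\cap Y$ and $X\cup Y$ are admissible, and the first is smaller than $X$. This contradicts \eqref{eq:sub}.
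\end{proof}

Let $t$ be a power of two with $\phi(t)>0$, and write $\tau=t\phi(t)$. For $0<\epsilon\le1/8$, a \emph{$(t,\epsilon)$-block} is a block $A$ with $|A|\ge t/4$ and $\delta(A)\le\epsilon\tau$. The set $U$ is one. By \eqref{eq:sse}, a set of size between $t/4$ and $3t/4$ has boundary at least $3\tau/16$. Hence
\begin{equation}\label{eq:jump}
|S|\ge t/4\ \text{ and }\ \delta(S)\le\tau/8\quad\Longrightarrow\quad|S|>3t/4 .
\end{equation}
With \eqref{eq:even} and \eqref{eq:sse}, this shows that each vertex $u$ of a $(t,\epsilon)$-block $A$ satisfies
\begin{equation}\label{eq:escape}
K(u,\overline A)\le\frac{\delta(A)}{\phi(t)|A|}\le\frac{4\epsilon}3 .
\end{equation}

\begin{lemma}\label{lem:minimal}
If $A$ is an inclusion-minimal $(t,\epsilon)$-block, then every split of $A$ into two sets of size at least $t/4$ cuts weight more than $\epsilon\tau/2$.
\end{lemma}

\begin{proof}
Otherwise a $t/4$-atom $X$ of $A$ has $w(X,A\setminus X)\le\epsilon\tau/2$. By \eqref{eq:even} it also has $w(X,\overline A)\le\delta(A)/2$, so $\delta(X)\le\epsilon\tau$. By \eqref{eq:jump} and Lemma~\ref{lem:atom}, $X$ is a smaller $(t,\epsilon)$-block.
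\end{proof}

The size constraint prevents us from finding these blocks directly by minimum cuts. We remove it by first contracting vertices that must lie together.

\begin{lemma}\label{lem:compute}
The inclusion-minimal $(t,1/64)$-blocks are the images of a single block, and they can be computed in polynomial time.
\end{lemma}

\begin{proof}
For $u,v\in U$ define
\[
\kappa(u,v)=\min_{S\subseteq U}\big\{\delta(S)+\tau K(u,\overline S)+\tau K(v,S)\big\}.
\]
This is a minimum cut, with a source joined to each $x$ by weight $\tau K_{ux}$ and a sink joined to each $x$ by weight $\tau K_{vx}$. The function $\kappa$ is symmetric and invariant. Join $u$ and $v$ if $\kappa(u,v)\ge\tau/16$, and call the resulting connected components \emph{cells}. All cells have the same size.

\emph{Cells have size at least $t/4$.} Let $u,v$ lie in a minimal $(t,1/8)$-block $A$, and take any $S$. If $A\cap S$ and $A\setminus S$ both have size at least $t/4$, then $\delta(S)>\tau/16$ by Lemma~\ref{lem:minimal}. If $|A\cap S|<t/4$, then $K(u,S)\le1/4+1/6$ by \eqref{eq:escape}, so $K(u,\overline S)>1/2$. If $|A\setminus S|<t/4$, then likewise $K(v,S)>1/2$. So $\kappa(u,v)\ge\tau/16$, and $A$ lies within one cell.

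\emph{Every $(t,1/64)$-block $A$ is a union of cells.} Let $u\in A$ and $v\notin A$. Apply \eqref{eq:escape} to $A$ and to the image of $A$ that contains $v$. The choice $S=A$ then gives $\kappa(u,v)\le\tau(1/64+2/48)<\tau/16$.

Call a nonempty union of cells \emph{light} if its boundary is at most $\tau/64$. Distinct minimal light sets are disjoint, since otherwise \eqref{eq:posi} would make one of their differences light. Automorphisms permute them, so they are the images of a single block. They have size at least $t/4$, and every $(t,1/64)$-block contains one of them. So they are exactly the minimal $(t,1/64)$-blocks.

To find them, contract the cells. We can test whether a proper subset $X$ contains a light set by computing, for each cell in $X$, a minimum cut between that cell and $\overline X$. Deleting cells for as long as the answer stays positive leaves a minimal light set. Repeat on the cells not yet covered.
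\end{proof}

Among all powers of two $t$ with $\phi(t)>0$, choose one whose minimal $(t,1/64)$-blocks are smallest. These blocks are the \emph{modules} of $H$. If $\Delta=0$ there is no such $t$, and $U$ is the only module. For a module $A$ put
\begin{equation}\label{eq:omega}
\omega(z)=z\,\frac{\delta(A)}{|A|}+\sum_{p<q}\psi_p\min(z,s_{p+1}).
\end{equation}
This function is the same for all modules. It is concave and nondecreasing, with $\omega(0)=0$ and $\omega(1)\ge\Delta$. The next two lemmas show that it estimates the price of cutting $z$ vertices out of a module. Set $\gamma=2048(1+12\log k)+1$.

\begin{lemma}\label{lem:module}
Every module $A$ has at least two vertices. Every $S\subseteq A$ with $|S|\le|A|/2$ satisfies
\[
\text{\rm(a)}\quad w(S,\overline A)\le w(S,A\setminus S),\qquad\qquad
\text{\rm(b)}\quad \omega(|S|)\le\gamma\,w(S,A\setminus S).
\]
\end{lemma}

\begin{proof}
We may assume $\Delta>0$. Let $t$ be the value that defines the modules. If $|A|=1$ then $t\le4$ and $\Delta=\delta(A)\le t\phi(t)/64\le\Delta/16$, which is impossible.

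(a) If $|S|\ge t/4$, Lemma~\ref{lem:minimal} and \eqref{eq:even} give $w(S,A\setminus S)>\tau/128\ge\delta(A)/2\ge w(S,\overline A)$. If $|S|<t/4$, then $\delta(S)\ge\frac34\phi(t)|S|$ by \eqref{eq:sse}, while $w(S,\overline A)\le\phi(t)|S|/48$ by \eqref{eq:even} and \eqref{eq:jump}.

(b) We first show that every power of two $t'$ satisfies
\begin{equation}\label{eq:smooth}
\phi(t')\min(|S|,t')\le128\,w(S,A\setminus S).
\end{equation}
Assume $\phi(t')>0$. If $|S|<t'/4$, then (a) and \eqref{eq:sse} give $w(S,A\setminus S)\ge\delta(S)/2\ge\frac38\phi(t')|S|$. Suppose that $|S|\ge t'/4$ and \eqref{eq:smooth} fails. Then a $t'/4$-atom $X$ of $A$ has $w(X,A\setminus X)<t'\phi(t')/128$, and (a) gives $\delta(X)<t'\phi(t')/64$. By \eqref{eq:jump} and Lemma~\ref{lem:atom}, $X$ is a $(t',1/64)$-block smaller than $A$. This contradicts the choice of modules.

For $p<q$ take $t'=t_{p+1}/2$. Then $\phi(t_p)\le4\phi(t')$ and $s_{p+1}=4t'$, so \eqref{eq:smooth} gives
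\[
\phi(t_p)\min(|S|,s_{p+1})\le2048\,w(S,A\setminus S).
\]
The sum $\sum_{p<q}\psi_p/\phi(t_p)$ telescopes to $1+12\log t_{q-1}\le1+12\log k$. Finally, the first term of \eqref{eq:omega} at $z=|S|$ equals $w(S,\overline A)$, which (a) bounds.
\end{proof}

\subsection{Creation of the template tree}\label{sec:template}

Write the size of a module as $|A|=\sum_{i=0}^h\beta_i2^i$ with digits $\beta_i\in\{1,2\}$. Every positive integer has such an expansion. Let $z_i=\sum_{l<i}\beta_l2^l$, so that $z_0=0$ and $z_{h+1}=|A|$. Since no digit is zero,
\begin{equation}\label{eq:z}
2^i-1\le z_i<2^{i+1}\qquad(0\le i\le h+1).
\end{equation}

\begin{lemma}\label{lem:halve}
In polynomial time we can partition a module $A$ into $\beta_i$ sets of size $2^i$ for each $i$, and halve these sets repeatedly down to singletons, so that every set $P$ obtained has $\delta(P)\le26\,\omega(|P|)$.
\end{lemma}

\begin{proof}
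We work in rounds $i=h,\dots,0$. Before round $i$, the parts are some sets of size $2^{i+1}$ and one remainder of size $z_{i+1}$. The round halves each of the former. It splits the remainder into $\beta_i$ sets of size $2^i$ and a new remainder of size $z_i$. Each vertex takes part in at most two binary splits per round. By \eqref{eq:z}, both sides of each nontrivial split have size at least $2^{i-1}$.

We \emph{mark} edges as we go, starting with those that leave $A$. Edges between different parts will always be marked. Let $\nu(v)\le\Delta$ be the marked weight at $v$, and call $\nu(P)/|P|$ the \emph{density} of a part $P$. Then $\delta(P)\le\nu(P)$, and the initial density is $\delta(A)/|A|$.

Let $p(i)$ be the largest $p\le q$ with $s_p\le2^i$. If $i=h$ or $p(i)\ne p(i+1)$, we begin round $i$ by shattering each part at scale $p(i)$ and marking the edges cut. The parts themselves stay as they are, and each density grows by at most $2\psi_{p(i)}$. Thus, throughout round $i$, the components formed by unmarked edges have size at most $s_{p(i)}$.

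To split a part $P$ we first order it. List these components one after another. Shatter each at scale $p(i)-1$, list its pieces consecutively, and continue down to scale $0$. No edges are marked in doing this. At each scale the end of a prefix falls inside at most one set, so the unmarked edges leaving the prefix weigh at most
\[
W_i=\sum_{p<p(i)}\psi_ps_{p+1}.
\]
Suppose one side is to have size $z$. Close the order into a cycle and consider its intervals of length $z$. Their $\nu$-values average $z\nu(P)/|P|$, and consecutive values differ by at most $\Delta$. So some interval is within $\Delta$ of its proportional share, and then so is its complement. Split there, and mark the edges between the two sides. The newly marked weight is at most $2W_i$. The density of each side exceeds the previous density of $P$ by at most $(\Delta+2W_i)/2^{i-1}$.

After round $i$, every density is therefore at most
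\[
\frac{\delta(A)}{|A|}+2\sum_{p(i)\le p<q}\psi_p+4\sum_{l=i}^h\frac{\Delta+2W_l}{2^l}.
\]
The first two terms total at most $2\omega(2^i)/2^i$, because $s_{p+1}>2^i$ for $p\ge p(i)$. The terms with $\Delta$ total at most $8\Delta/2^i\le8\omega(2^i)/2^i$. Exchanging the order of summation,
\[
8\sum_{l=i}^h\frac{W_l}{2^l}\le16\sum_{p<q}\frac{\psi_ps_{p+1}}{\max(2^i,s_{p+1})}
=\frac{16}{2^i}\sum_{p<q}\psi_p\min(2^i,s_{p+1})\le\frac{16\,\omega(2^i)}{2^i}.
\]
The sets of size $2^i$ are parts at the end of round $i$, so the lemma follows.
\end{proof}

Algorithm~\ref{alg:template} applies this construction level by level. Automorphisms permute the modules transitively, so each contracted graph is again vertex-transitive. Each contraction at least halves the number of vertices, and the whole algorithm runs in polynomial time.

\begin{algorithm}[ht]
\caption{Create-Template($G$)}\label{alg:template}
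\begin{algorithmic}[1]
\STATE $G_0\gets G$; $j\gets0$; the leaves of $R$ are the VMs
\WHILE{$G_j$ has more than one vertex}
\STATE Compute the modules of $G_j$ and its function $\omega_j$
\STATE Add each module to $R$, with the sets of Lemma~\ref{lem:halve} below it, ordered by inclusion; the singletons are the nodes that already represent the vertices of $G_j$
\STATE Form $G_{j+1}$ by contracting the modules, adding parallel weights and deleting loops; $j\gets j+1$
\ENDWHILE
\RETURN the tree $R$ and $r\gets j$
\end{algorithmic}
\end{algorithm}

Let $a_j$ be the size of the modules of $G_j$, with associated numbers $h_j$, $\beta_{j,i}$ and $z_{j,i}$. A vertex of $G_j$ stands for $m_j=a_0\cdots a_{j-1}$ VMs. A node of $R$ that consists of $2^i$ vertices of $G_j$, where $j<r$ and $0\le i\le h_j$, has \emph{type} $(j,i)$. The root has type $(r,0)$. We record three properties.
\begin{itemize}
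\item The VMs below a nonroot node of type $(j,i)$ have boundary at most $26\,\omega_j(2^i)$ in $G$.
\item The type of a node determines its subtree. A node of type $(j,i)$ with $i\ge1$ has two children of type $(j,i-1)$. A node of type $(j+1,0)$ has $\beta_{j,i}$ children of type $(j,i)$ for each $i$.
\item There are $\sum_j(h_j+1)\le\sum_j2\log a_j=2\log k$ nonroot types at most.
\end{itemize}

\subsection{Embedding the template in the network}\label{sec:census}

A \emph{census} $x$ places $x_{j,i}(u)\ge0$ tokens of each type $(j,i)$ at each node $u$ of $N$. There must be as many tokens of each type as $R$ has nodes of that type. The tokens of type $(0,0)$ must lie on distinct leaves, and we write $y=x_{0,0}$. Tokens of other types use no server and may lie anywhere.

For $j<r$ and $0\le i\le h_j+1$, with the convention $x_{j,h_j+1}=0$, define
\[
\mu_{j,i}=m_j\big(2^ix_{j,i}+z_{j,i}\,x_{j+1,0}\big),\qquad\qquad
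\eta_{j,i}=\frac{\omega_j(2^i)}{m_j2^i}.
\]
One can think of $\mu_{j,i}$ as the distribution of VMs after they have been gathered into groups of type $(j,i)$, and of $\eta_{j,i}$ as the bandwidth per VM needed to move such a group. Note that $\mu_{j,0}=m_jx_{j,0}$ and $\mu_{j,h_j+1}=m_{j+1}x_{j+1,0}$. Concavity and monotonicity of $\omega_j$ give
\begin{equation}\label{eq:eta}
\eta_{j,i+1}\le\eta_{j,i}\le2\eta_{j,i+1}.
\end{equation}
The cost of a census on a link is
\[
\Cost(x,e)=\sum_{j<r}\ \sum_{i=0}^{h_j}\eta_{j,i}\,\big|\mu_{j,i}(N_e)-\mu_{j,i+1}(N_e)\big|.
\]
It depends only on the number of tokens of each type below $e$. We now show that censuses and embeddings can be converted into each other, with a guarantee on every link at once.

\begin{lemma}\label{lem:realize}
From a census $x$ we can compute in time $O(kn)$ an embedding $\pi$ onto the support of $y$ such that $\Load(\pi,e)\le26\,\Cost(x,e)$ for all $e$.
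\end{lemma}

\begin{proof}
Give each token one slot for each child that its type requires. The number of tokens of type $(j,i)$ minus the number of slots for them is
\[
\xi_{j,i}=x_{j,i}-2x_{j,i+1}-\beta_{j,i}\,x_{j+1,0}=\frac{\mu_{j,i}-\mu_{j,i+1}}{m_j2^i},
\]
which sums to zero over $N$. For each nonroot type, match tokens to slots from the leaves upward, matching as many as possible within each subtree. Exactly $|\xi_{j,i}(N_e)|$ matched pairs are then separated by $e$.

The matchings arrange the $O(k)$ tokens into a tree. Since types determine subtrees, it is isomorphic to $R$ with types preserved. The isomorphism places the nodes of $R$ in $N$, and we let $\pi$ be its restriction to the leaves of $R$.

If $e$ separates two VMs, it separates the ends of some edge on the path between them in $R$. The lower end of that edge is a set containing exactly one of the two VMs. So $\Load(\pi,e)$ is at most the total boundary of the nodes that $e$ separates from their parents. This is at most $\sum_{j,i}26\,\omega_j(2^i)|\xi_{j,i}(N_e)|=26\,\Cost(x,e)$.
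\end{proof}

For the converse, a given embedding may scatter the particular sets chosen in Lemma~\ref{lem:halve}. This does no harm, because a census records only counts. We are free to regroup the vertices within each module.

\begin{lemma}\label{lem:census}
For every embedding $\pi$ there is a census $x^*$, with $y$ the indicator of $\pi(V)$, such that for all $e$, all $j<r$ and all $0\le i\le h_j+1$,
\begin{equation}\label{eq:anchor}
\eta_{j,i}\,\big|\mu^*_{j,i}(N_e)-y(N_e)\big|\le6\gamma\,\Load(\pi,e).
\end{equation}
In particular, $\Cost(x^*,e)\le36\gamma\log k\cdot\Load(\pi,e)$.
\end{lemma}

\begin{proof}
Define maps $\pi_j$ from the vertices of $G_j$ to the nodes of $N$. Let $\pi_0=\pi$, and for each module $A$ of $G_j$ let $\pi_{j+1}(A)$ be a median of the points $\pi_j(v)$, $v\in A$. Put the root token at the point given by $\pi_r$.

To define $x^*_{j,i}$, list each module $A$ of $G_j$ in the depth-first preorder of these points. Set aside the first $z_{j,i}$ vertices and cut the rest into consecutive groups of size $2^i$. Put a token at a median of each group. This gives $(a_j-z_{j,i})/2^i$ tokens per module, as in $R$, and $x^*_{j,0}$ counts the points of $\pi_j$. Thus $\mu^*_{j,i}/m_j$ counts the vertices of $G_j$ after the following move: each grouped vertex goes to its group's median, and each vertex set aside goes to $\pi_{j+1}(A)$. This also holds for $i=h_j+1$, when all vertices are set aside.

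Fix a link $e$ and write $\Lambda=\Load(\pi,e)$. For a module $A$ of $G_j$, let $S_A$ be the set of $v\in A$ for which $e$ separates $\pi_j(v)$ from $\pi_{j+1}(A)$. By the median property $|S_A|\le|A|/2$. Let $I_j=\sum_Aw(S_A,A\setminus S_A)$, summed over the modules of $G_j$.

\emph{Step 1: $I_j\le\Lambda$.} Let $\Lambda_j$ be the weight of the edges of $G_j$ whose ends are separated by $e$ under $\pi_j$. The edges inside modules contribute exactly $I_j$, so $I_j\le\Lambda_j$. Passing to $\pi_{j+1}$ removes this contribution. An edge between modules can become separated only if it has an end in some $S_A$. These edges weigh at most $\sum_Aw(S_A,\overline A)\le I_j$, by Lemma~\ref{lem:module}(a). Hence $\Lambda_{j+1}\le\Lambda_j\le\dots\le\Lambda_0=\Lambda$.

\emph{Step 2: movement within a level.} We count the vertices of $A$ that cross $e$ in the move above. Of those set aside, at most $\min(z_{j,i},|S_A|)$ cross. A group lying on one side of $e$ has its median on that side. The vertices below $e$ are consecutive in the list, so at most two groups straddle $e$. In each of them only the smaller side crosses, and it has at most $\min(2^i,|S_A|)$ vertices. By \eqref{eq:z}, at most $4\min(2^i,|S_A|)$ vertices cross in all.

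By concavity and monotonicity, $\omega_j(2^i)\min(2^i,z)/2^i\le\omega_j(z)$. With Lemma~\ref{lem:module}(b) we get
\begin{equation}\label{eq:within}
\eta_{j,i}\,\big|\mu^*_{j,i}(N_e)-\mu^*_{j,0}(N_e)\big|\le4\sum_A\omega_j(|S_A|)\le4\gamma I_j\le4\gamma\Lambda .
\end{equation}

\emph{Step 3: movement on lower levels.} Let $D_l$ be the weighted degree of $G_l$ divided by $m_l$. By \eqref{eq:even}, each vertex of $G_l$ sends weight $m_lD_{l+1}$ out of its module. Lemma~\ref{lem:module} for a singleton $S$ therefore gives $D_{l+1}\le D_l/2$ and $\eta_{l,0}\le\gamma D_l$. For $l<j$, summing over the modules of $G_l$,
\[
D_{l+1}\big|\mu^*_{l+1,0}(N_e)-\mu^*_{l,0}(N_e)\big|\le D_{l+1}m_l\sum_A|S_A|=\sum_Aw(S_A,\overline A)\le I_l\le\Lambda .
\]
Now $\mu^*_{0,0}=y$ and $\eta_{j,i}\le\gamma D_j\le\gamma\,2^{l+1-j}D_{l+1}$. Hence
\[
\eta_{j,i}\,\big|\mu^*_{j,0}(N_e)-y(N_e)\big|\le\gamma\Lambda\sum_{l<j}2^{l+1-j}\le2\gamma\Lambda .
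\]
Adding \eqref{eq:within} proves \eqref{eq:anchor}. By \eqref{eq:eta} and the triangle inequality, each term of $\Cost(x^*,e)$ is then at most $18\gamma\Lambda$. There are at most $2\log k$ terms.
\end{proof}

It remains to optimize over censuses. Let $X$ denote a vector of token counts, with one entry per type. Let $C_e(X)$ be the value of $(26\,\Cost(x,e)+f\,y(N_e))/c_e$ when the counts below $e$ are $X$. Let $\Cong[u,X]$ be the least possible maximum of $C_e$ over the links below $u$, given that the subtree of $u$ holds the counts $X$. At a leaf it is $0$ if $X_{0,0}\le1$, and $\infty$ otherwise. If $u$ has children $u_1,u_2$, joined to it by $e_1,e_2$, then
\begin{equation}\label{eq:dp}
\Cong[u,X]=\min_{X^1+X^2\le X}\ \max\big\{\Cong[u_1,X^1],\ \Cong[u_2,X^2],\ C_{e_1}(X^1),\ C_{e_2}(X^2)\big\}.
\end{equation}
Here equality is required in coordinate $(0,0)$, and the remaining tokens stay at $u$. A missing child receives no tokens.

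\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
There are at most $(k+1)^{1+2\log k}$ vectors $X$. So \eqref{eq:dp} finds a census minimizing $\max_eC_e$ in time $k^{O(\log k)}n$. By Lemma~\ref{lem:census}, this minimum is at most $O(\gamma\log k)=O(\log^2k)$ times the optimal congestion. Lemma~\ref{lem:realize} turns the census into an embedding whose congestion is at most $\max_eC_e$.
\end{proof}

\subsection{Polynomial time for prescribed servers}\label{sec:prescribed}

Inequality \eqref{eq:anchor} compares each scale directly with $y$. When $y$ is given, this lets us place one type at a time without accumulating errors. For a function $\mu$ on the nodes of $N$, write $\|\mu\|=\max_e|\mu(N_e)|/c_e$.

\begin{algorithm}[ht]
\caption{Embedding onto a given server set $Y$}\label{alg:prescribed}
\begin{algorithmic}[1]
\STATE Let $x_{0,0}=y$ be the indicator of $Y$
\FOR{$j=1,\dots,r$}
\STATE Place the tokens of type $(j,0)$ so as to minimize $\|m_jx_{j,0}-y\|$
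\ENDFOR
\FORALL{$j<r$ and $1\le i\le h_j$}
\STATE With $x_{j+1,0}$ fixed, place the tokens of type $(j,i)$ so as to minimize $\|\mu_{j,i}-y\|$
\ENDFOR
\RETURN the embedding that Lemma~\ref{lem:realize} computes from $x$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Each minimization in Algorithm~\ref{alg:prescribed} places at most $k$ identical tokens. The cost of a link depends only on the number of them below it. So it is solved by \eqref{eq:dp} with a single counter, in time $O(k^2)$ per node: first minimize for each exact sum $X^1+X^2$, then take prefix minima. The total time is $O(k^2n\log k)$.

Let $\OPT$ be the least congestion of an embedding onto $Y$. Let $x^*$ be the census that Lemma~\ref{lem:census} gives for such an embedding. A level with $\omega_j=0$ adds no cost. Fix any other level $j$, write $h=h_j$, and put $\rho_i=6\gamma\,\OPT/\eta_{j,i}$. Then $\|\mu^*_{j,i}-y\|\le\rho_i$ by \eqref{eq:anchor}, and $\rho_{i+1}\le2\rho_i$ by \eqref{eq:eta}.

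Lines 1 and 3 ensure that $\|\mu_{j,i}-y\|\le\rho_i$ for $i=0$ and $i=h+1$. In particular, $\|x_{j+1,0}-x^*_{j+1,0}\|\le2\rho_{h+1}/m_{j+1}$. For $1\le i\le h$, line 6 could have chosen $x^*_{j,i}$. Since $z_{j,i}<2^{i+1}$ and $a_j\ge2^h$,
\[
\|\mu_{j,i}-y\|\le\rho_i+\frac{2z_{j,i}}{a_j}\,\rho_{h+1}\le\rho_i+2^{i+2-h}\cdot2^{h+1-i}\rho_i=9\rho_i .
\]
It follows that $\eta_{j,i}\|\mu_{j,i}-\mu_{j,i+1}\|\le27\eta_{j,i}\rho_i=162\gamma\,\OPT$ for $0\le i\le h$. Summing over types, $\Cost(x,e)/c_e=O(\log^2k)\,\OPT$ on every link. The uplink traffic is the same for all embeddings onto $Y$, so it adds at most $\OPT$. Lemma~\ref{lem:realize} completes the proof.
\end{proof}

\subsection{Other request models}\label{sec:other}

A request is \emph{edge-transitive} if its automorphisms act transitively on its edges of positive weight. It is \emph{primitive} if its only blocks are $V$ and the singletons. An \emph{$\ell$-tier request} comes with a partition of its VMs into $\ell$ tiers. Each tier induces a vertex-transitive request with its own uplink bandwidth, and the bandwidth between VMs of different tiers depends only on the two tiers.

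\begin{theorem}\label{thm:other}
After polynomial time preprocessing of the request, an embedding within $O(\log^2k)$ of the minimum congestion, over all choices of servers, can be found
\begin{enumerate}
\item[(i)] in time $O(k^2n)$ for a vertex-transitive request that is primitive, or connected and edge-transitive;
\item[(ii)] in time $k^{O(\ell\log k)}n$ for an $\ell$-tier request.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We claim that $V$ is the only module. Modules are blocks of size at least two, which settles the primitive case. In the other case, Lemma~\ref{lem:module}(a) for a singleton shows that a module contains an edge. Then every edge lies inside a module, and connectivity proves the claim.

List the VMs as the leaves of $R$ from left to right. An interval $I$ of this list is the disjoint union of the maximal nonroot nodes that it contains. At most four of these have any one size: two whose parent is the root, and two whose parent is another node straddling an end of $I$. So $\delta(I)=O(\log k)\,\omega(|I|)$ by Lemma~\ref{lem:halve}. The complement of $I$ consists of at most two intervals and obeys the analogous bound. With Lemma~\ref{lem:module}(b), we obtain
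\[
\delta(I)\le O(\log k)\,\omega\big(\min(|I|,k-|I|)\big)\le O(\log^2k)\min_{|S|=|I|}\delta(S).
\]
Now run \eqref{eq:dp} with VM tokens only, using $C_e(z)=(fz+\max_{|I|=z}\delta(I))/c_e$, where $I$ ranges over intervals. Its value is $O(\log^2k)$ times the optimum. Assign the list to the chosen leaves in depth-first order. Every subtree receives an interval, so the congestion is at most this value.

(ii) Build a template for each tier, a single node if the tier has one VM. Run \eqref{eq:dp} on all $O(\ell\log k)$ types together, allowing one VM token per leaf in total. The uplink traffic and the traffic between tiers on a link are determined by the number of VMs of each tier below it, so we include them in $C_e$ exactly. Lemmas~\ref{lem:realize} and~\ref{lem:census} apply to each tier separately and preserve its set of servers. The proof of Theorem~\ref{thm:main}(i) then carries over.
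\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

We have shown that vertex-transitive requests admit an $O(\log^2k)$-approximation on every tree network, with one VM per server. The time is polynomial for prescribed servers and quasi-polynomial in general. Three questions remain. Can the servers be selected in polynomial time for every vertex-transitive request? Where between $2$ and $O(\log^2k)$ does the true ratio lie? And is there a similar guarantee for every request whose automorphism group has a bounded number of orbits, when the traffic between orbits is not uniform?

\end{document}
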